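# Control Liapunov–Krasovskii Functionals for Systems That Cannot Be Stabilized

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pepe proved that a retarded control-affine system is input-to-state practically stabilizable if it has an invariantly differentiable control Liapunov–Krasovskii functional whose derivative $a+bu$ has $a/|b|$ bounded above where $b$ is small. We show that this bound cannot be dropped, even for linear systems without delay. For such systems the remaining hypotheses are equivalent to stabilizability if the input matrix has rank one. They hold for an unstabilizable system with rank two, and for *every* system with rank at least three. In the last case a single functional satisfies Artstein's condition for all retarded drifts at once. We also find how far the bound can be relaxed. Suppose that the velocity which the control must supply is at most $\kappa$ times the speed of the history, plus a term bounded on bounded sets. Practical stabilization is then possible if $\kappa<1$, and for every $\kappa>1$ a planar bilinear system is a counterexample.

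## I. Introduction

A finite-dimensional control-affine system with a smooth control Liapunov function is stabilizable [1], and Sontag's formula gives a feedback [14]. For retarded systems, Jankovic [7] used control Liapunov–Razumikhin functions with an additional growth condition. Karafyllis and Jiang [8] characterized stabilizability by control Liapunov functionals. Their decrease condition is imposed through an auxiliary majorant of the derivative and asks for more than the pointwise condition considered here.

Pepe [11] observed that invariantly differentiable functionals [9] have a derivative of the form $a+bu$, so that Sontag's formula makes sense. He obtained input-to-state practical stabilization under three conditions of Artstein type and a fourth one, a bound on $a/|b|$, introduced to obtain a Lipschitz feedback. Neutral systems are treated in [12]. More recently, stabilization by Sontag's formula has been stated in [13] under a pointwise decrease condition and the small control property alone. We know of no earlier example separating the pointwise conditions from stabilizability.

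We show that, without the fourth condition, every control may fail, open-loop controls included. With three independent inputs, the other conditions carry no information about a linear system (Theorem 1). We then relax the fourth condition up to a sharp constant (Theorem 2). Finally, we show that the failure can occur with the functional $|\phi(0)|^2$ and the small control property, if the input map has memory (Theorem 3).

The examples use a bounded functional which strictly decreases whenever the state turns in a given direction, however many turns it has already made. This is akin to the failure of Rolle's theorem in infinite dimensions [3]. We build the functional from the stop operator of hysteresis theory [4], [10]. A linear system has no preferred circles to turn on, so we create them as circles of critical points, in the spirit of Wilson's plugs [16] and Asimov's round handles [2].

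**Notations.** The maximum delay $\Delta>0$ is arbitrary. $\mathcal C$ is the space of continuous maps $[-\Delta,0]\to R^n$, with supremum norm $\|\cdot\|$. $\mathcal Q$ is the space of bounded right-continuous maps $[-\Delta,0)\to R^n$ with finitely many discontinuities. As usual, $x_t(s)=x(t+s)$. The *speed* of $\phi\in\mathcal C$ is
$$\ell(\phi)=\sup_{-\Delta\le s<0}\frac{|\phi(0)-\phi(s)|}{|s|}\in[0,+\infty].$$
$J$ is the rotation of the plane by $\pi/2$. For $r>0$, $\zeta_r:R^2\to[0,1]$ is a smooth nonincreasing function of $|y|$, equal to $1$ for $|y|\le r$ and to $0$ for $|y|\ge r+1$. The classes $\mathcal K,\mathcal K_\infty,\mathcal{KL}$ are the standard ones. Positive constants $c,C$ may change from line to line.

## II. Preliminaries

We consider the system
$$\dot x(t)=f(x_t)+g(x_t)\,(u(t)+d(t)),\qquad x_0\in\mathcal C.\tag{1}$$
The maps $f:\mathcal C\to R^n$ and $g:\mathcal C\to R^{n\times m}$ are locally Lipschitz and bounded on bounded sets. The disturbance $d$ is measurable and locally essentially bounded. It is zero except in the first part of Theorem 2.

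Let $(x,\phi)\in R^n\times\mathcal Q$, and let $Y:[0,\Delta]\to R^n$ be continuous with $Y(0)=x$. For $0\le h<\Delta$, define $\psi_h\in\mathcal Q$ by $\psi_h(s)=\phi(s+h)$ if $s<-h$, and $\psi_h(s)=Y(s+h)$ otherwise.

**Definition 1** ([9], [11]). A functional $V$ on $R^n\times\mathcal Q$ is *invariantly differentiable* if at each $(x,\phi)$ there are a row vector $\nabla V$ and a real $DV$ such that, for every $Y$ as above,
$$V(x+v,\psi_h)-V(x,\phi)=\nabla V\,v+DV\,h+o(|v|+h).$$
For $\phi\in\mathcal C$, the symbols $V(\phi),\nabla V(\phi),DV(\phi)$ denote the values at $(\phi(0),\phi|_{[-\Delta,0)})$. The class $\mathcal V$ consists of the nonnegative invariantly differentiable functionals for which these three maps on $\mathcal C$ are locally Lipschitz, and the last two are bounded on bounded sets.

If $V\in\mathcal V$, and $x$ is continuous on $[-\Delta,T]$ and absolutely continuous on $[0,T]$, then
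$$V(x_T)-V(x_0)=\int_0^T\big(\nabla V(x_t)\dot x(t)+DV(x_t)\big)\,dt.$$
Indeed, if $x$ is $C^1$ on $[0,T]$, the integrand is continuous and is the right derivative of $V(x_t)$. The general case follows by approximating $\dot x$ in $L^1$.

We also need the stop operator with variable width. Let $\theta$ and $\rho$ be continuous real functions on $[s,t]$, with $0\le\rho\le1$. A *stop process* for $(\theta,\rho)$ is a continuous function $S$ with $|S|\le\rho$ such that $\theta-S$ is nonincreasing on every interval where $S<\rho$, and nondecreasing on every interval where $S>-\rho$. For each initial value in $[-\rho(s),\rho(s)]$ there is exactly one stop process [4, Section 2]. Only the increments of $\theta$ matter.

**Lemma 1.** Let $S,\tilde S$ be stop processes on $[s,t]$ for $(\theta,\rho)$ and $(\tilde\theta,\tilde\rho)$.

1. $|S-\tilde S|\le|S(s)-\tilde S(s)|+2\sup|\theta-\tilde\theta|+\sup|\rho-\tilde\rho|$.
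2. If $S(s)=0$, then $|S(t)|\le\max_{[s,t]}|\theta(t)-\theta|$.
3. If $\theta=\tilde\theta$ and $S(s)=0$, then $|S-\tilde S|\le1$.

*Proof.* Put $X=\theta-S$ and $\tilde X=\tilde\theta-\tilde S$. Where $X-\tilde X>\sup|\theta-\tilde\theta|+\sup|\rho-\tilde\rho|$, we have $S<\rho$ and $\tilde S>-\tilde\rho$, so $X-\tilde X$ is nonincreasing. Where $X>\max\theta$, we have $S<0$, so $X$ is nonincreasing. Where $S-\tilde S>1$, we have $S>0>\tilde S$, so $S-\tilde S$ is nonincreasing if $\theta=\tilde\theta$. These three facts and their symmetric versions give the three claims. ∎

## III. Main Results

For $V\in\mathcal V$ put
$$a(\phi)=\nabla V(\phi)f(\phi)+DV(\phi),\qquad b(\phi)=\nabla V(\phi)g(\phi).$$
Sontag's map is $k=-\big(a+\sqrt{a^2+|b|^4}\big)b^T/|b|^2$, with $k=0$ where $b=0$. Below, $M_a$ is any functional on $\mathcal C$ lying between a $\mathcal K_\infty$ function of $|\phi(0)|$ and a $\mathcal K_\infty$ function of $\|\phi\|$.

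**Hypothesis 1.** There are $V\in\mathcal V$ and $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$ such that, for all $\phi\in\mathcal C$:

- (i) $\alpha_1(|\phi(0)|)\le V(\phi)\le\alpha_2(M_a(\phi))$;
- (ii) $b(\phi)=0$ implies $a(\phi)\le0$;
- (iii) $a^2(\phi)+|b(\phi)|^4\ge\alpha_3^2(M_a(\phi))$.

**Remark 1.** The theorem of [11] assumes (i)–(iii) together with

- (iv) $\sup\{a(\phi)/|b(\phi)|:\ 0<|b(\phi)|\le r\}<\infty$ for some $r>0$.

If neither the system nor $V$ has memory, (i)–(iii) already make $V$ a control Liapunov function, and Artstein's theorem applies.

**Theorem 1.** Let $g\equiv B$ be constant.

1. If $\operatorname{rank}B=1$, the system $\dot x=Ax+Bu$ satisfies Hypothesis 1 if and only if $(A,B)$ is stabilizable.
2. The unstabilizable system
$$\dot y_1=u_1,\qquad\dot y_2=u_2,\qquad\dot w=w\tag{2}$$
satisfies Hypothesis 1.
3. Let $\operatorname{rank}B\ge3$ and $L\ge0$. There is $V\in\mathcal V$, depending only on $B,L,\Delta$, such that $b(\phi)\ne0$ whenever $\phi(0)\neq0$. It satisfies (i) and (ii) for every drift $f$, and (iii) for every drift with $|f(\phi)|\le L|\phi(0)|$. In particular, $\dot x=Ax+Bu$ satisfies Hypothesis 1 for every $A$.

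**Remark 2.** In part 3, $\inf_u(a+bu)=-\infty$ whenever $\phi(0)\ne0$. Artstein's decrease condition therefore holds at these states with any rate, whatever the retarded drift. In all our examples $M_a(\phi)=|\phi(0)|$, the $\alpha_i$ are quadratic, and $V,\nabla V,DV$ are Lipschitz on bounded sets.

For $\kappa\ge0$, consider the following replacement for (iv).

- (iv)$_\kappa$ There is a nondecreasing $p:R^+\to R^+$ such that, whenever $\ell(\phi)<\infty$,
$$|g(\phi)|\,a(\phi)\le\big(p(\|\phi\|)+\kappa\,\ell(\phi)\big)\,|b(\phi)|.$$

When $a>0$, the ratio $|g|a/|b|$ bounds the velocity that the control must supply to keep $V$ from growing. Since $a$ and $g$ are bounded on bounded sets, (ii) and (iv) imply (iv)$_0$.

**Theorem 2.**

1. Let (i)–(iii) and (iv)$_\kappa$ hold with $\kappa<1$. Fix $\eta\in(0,1]$ with $(1+\eta)\kappa<1$. For $q>0$ consider the feedback
$$u=-\max\Big\{0,\ a+\eta\sqrt{a^2+|b|^4}-\frac1q\Big\}\frac{b^T}{|b|^2}-q\,b^T,\tag{3}$$
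set equal to zero where $b=0$. It is locally Lipschitz on $\mathcal C$. The solutions of (1), (3) exist for all $t\ge0$ and satisfy
$$|x(t)|\le\beta(\|x_0\|,t)+\gamma\Big(\frac{1+\operatorname{ess\,sup}_{[0,t)}|d|^2}{q}\Big),\tag{4}$$
with $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ independent of $q$.
2. For every $\kappa>1$, the planar single-input system
$$\dot x=x+uJx\tag{5}$$
has a functional satisfying (i)–(iii) and (iv)$_\kappa$. Yet $|x(t)|=e^t|x(0)|$ for every input.

**Theorem 3.** There is a system (1) with $n=2$, $m=1$, $f(0)=0$ and globally Lipschitz $f,g$, for which $V=|\phi(0)|^2$ has the following properties:

- it satisfies (i)–(iii), and $b(\phi)\ne0$ whenever $\phi(0)\ne0$;
- $a=-2V$ whenever $|\phi(0)|\le1/2$, so the small control property holds;
- Sontag's map is locally Lipschitz on all of $\mathcal C$.

Nevertheless, every solution with $|x(0)|\ge4$ diverges exponentially, for every locally essentially bounded input on $[0,\infty)$.

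**Remark 3.** In Theorem 3, Sontag's feedback makes $|x|$ nonincreasing. Closed-loop solutions with $|x(0)|\ge4$ must therefore cease to exist in finite time while remaining bounded. Such behavior is known to be possible when the right-hand side is unbounded on bounded sets [6]. Here no other control avoids the failure.

Thus complete continuity of $k$ cannot be omitted in [11, Remark 4]. The example also meets the assumptions of [13, Theorem 3], with $\gamma_{\mathsf r}(s)=s$ and $\eta_{\mathsf r}(s)=s/2$. Without a further assumption, the estimate stated there can hold only on the maximal interval of existence.

## IV. Proofs

### A. A bounded functional that is strictly monotone under rotation

Let $N\ge2$, and let $y$ denote the first two components of $x\in R^N$. In this subsection histories take values in $R^N$. Let $\chi\ge0$ be smooth, with compact support in $\{y\ne0\}$. Put
$$\chi_j(x)=4^j\chi(2^{-j}x),\qquad\hat\chi=\sum_{j\in\mathbb Z}\chi_j.$$
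At each point a bounded number of terms are nonzero. Moreover $\hat\chi\le C|x|^2$ and $\sum_j|\nabla\chi_j|\le C|x|$.

**Lemma 2.** There are absolute constants $c_0,C_0>0$ with the following property. For $\lambda\ge1$ and $0<\delta\le\Delta$, there is an invariantly differentiable $G:R^N\times\mathcal Q\to R$ with
$$|G(x,\phi)|\le\hat\chi(x),\qquad G(2x,2\phi)=4G(x,\phi).$$
On $\mathcal C$, the maps $G$ and $DG$ are Lipschitz on bounded sets, and $\nabla G$ is globally Lipschitz. For $\phi\in\mathcal C$ and $x=\phi(0)$,
$$\nabla G=\sum_jF_j\nabla\chi_j+\lambda\mu\,\nabla\arg y,\qquad |F_j|\le1,\quad0\le\mu\le C_0\hat\chi,\quad|DG|\le\frac{2\hat\chi}\delta,\tag{6}$$
where $F_j,\mu$ depend on $\phi$, and the angular term is zero where $\hat\chi=0$. Furthermore:

(a) If $\hat\chi(x)>0$, then $\mu>0$, and either $\mu\ge c_0\hat\chi$ or $|DG|\ge c_0\hat\chi/\delta$.

(b) If $N=2$, $\lambda\ge2$, $x\neq0$ and $\ell(\phi)<\infty$, then
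$$\lambda\mu\ge\frac{2c_\lambda\hat\chi}{\delta\,\Omega},\qquad\text{where}\quad\Omega=\frac{\ell(\phi)}{|x|}+\frac1\delta,\quad c_\lambda=\frac{1-1/\lambda}{\lambda\arcsin(1/\lambda)}.$$

*Proof.* **Step 1: the stop value of a path.** Fix a smooth $\rho:R^N\to[0,1]$, compactly supported in $\{y\ne0\}$ and equal to $1$ near $\operatorname{supp}\chi$. Given a continuous path $x(\cdot)$ on $[s,t]$, let $\sigma$ be the last time at which $\rho(x(\cdot))=0$, or $\sigma=s$ if there is none.

If $\sigma=t$, put $S(s,t)=0$. Otherwise $y\ne0$ on $[\sigma,t]$. Choose a continuous branch of $\arg y$ there, and let $S(s,t)$ be the final value of the stop process for $(\lambda\arg y,\rho(x))$ started from $0$ at time $\sigma$. By uniqueness, $S(s,\cdot)$ is a stop process on every subinterval where $y\neq0$.

The value $S(s,t)$ is globally Lipschitz in the path, uniformly in $s,t$. To see this, let $|y|\ge3r>0$ on $\operatorname{supp}\rho$, and take two paths at distance $\epsilon\le r/2$. Consider the last time at which the first path has $|y|\le2r$, or the time $s$ if there is none. Both stop values vanish at that time. Afterwards the two arguments can be chosen within $C\epsilon$ of each other, and Lemma 1(1) applies. For $\epsilon>r/2$, use $|S|\le1$.

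Comparison with a constant path shows that $S(s,s')\to0$ as $s'-s\to0$. Lemma 1(1) also gives $|S(s,t)-S(s',t)|\le|S(s,s')|$ for $s\le s'\le t$. Hence $S(s,t)$ is continuous in $s$.

**Step 2: one scale.** Fix a smooth odd $2\pi\lambda$-periodic function $H$ with $|H|\le1$ such that:

- $H'$ is nonnegative and nonincreasing on $[0,1]$, and $H'(2/3)>0$;
- $H=1$ on $[3/4,2]$;
- the restriction of $H$ to $[-2,2]$ does not depend on $\lambda$.

Let $\phi\in\mathcal Q$ and $s\in[-\delta,0)$. Let $\tau$ be the first discontinuity of $\phi$ in $(s,0)$, or $\tau=0$ if there is none. Suppose that the left limit $x'=\phi(\tau^-)$ exists and that $\rho(x')>0$. Complete $\phi|_{[s,\tau)}$ by this limit and put
$$K_s(x,\phi)=\chi(x)\,H\big(S(s,\tau)+\lambda(\arg y-\arg y')\big),$$
understood as zero outside $\operatorname{supp}\chi$. In all other cases put $K_s=0$.

By periodicity, $K_s(\cdot,\phi)$ is well defined and smooth, with derivatives bounded uniformly in $s$. It is piecewise continuous in $s$. Define
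$$G_0(x,\phi)=\int_{-\delta}^0\omega(s)K_s(x,\phi)\,ds,\qquad\omega(s)=\frac{2(s+\delta)}{\delta^2}.$$

**Step 3: invariant differentiability.** The claim is trivial at $x\notin\operatorname{supp}\chi$. Let $x\in\operatorname{supp}\chi$ and fix $Y$. For small $h$ we have $\rho(Y)=1$ on $[0,h]$. Label the starting times in $\psi_h$ by their position $s\in[h-\delta,h)$ on the concatenation of $\phi$ and $Y$.

We claim that for small $(v,h)$, uniformly in $s<0$, the kernel at $(x+v,\psi_h)$ equals $K_s(x+v,\phi)$. This holds by definition if the concatenation has a discontinuity in $(s,0]$. Otherwise there are two cases.

- If $|S(s,0)|\le7/8$, the stop process does not reach $\pm1$ during $[0,h]$. Its increment is then that of $\lambda\arg y$, so the argument of $H$ is unchanged.
- If $|S(s,0)|>7/8$, Lemma 1(1), applied with a constant process, shows that $S(s,h)-S(s,0)$ is uniformly small. Both arguments of $H$ then lie in the same interval $\pm[3/4,2]$, where $H$ is constant.

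For $s\in[0,h)$ the kernel tends uniformly to zero as $(v,h)\to0$, since $H(0)=0$. Therefore
$$G_0(x+v,\psi_h)=\int_{h-\delta}^0\Big(\omega(s)-\frac{2h}{\delta^2}\Big)K_s(x+v,\phi)\,ds+h\,o(1).$$
Since $\omega(-\delta)=0$, this proves invariant differentiability, with
$$\nabla G_0=\int_{-\delta}^0\omega\,\nabla K_s\,ds,\qquad DG_0=-\frac2{\delta^2}\int_{-\delta}^0K_s\,ds.$$
On $\mathcal C$ we have $K_s=\chi H(S(s,0))$ and $\nabla K_s=H(S(s,0))\nabla\chi+\lambda\chi H'(S(s,0))\nabla\arg y$. By Step 1, the maps $G_0,\nabla G_0,DG_0$ are globally Lipschitz on $\mathcal C$.

**Step 4: all scales.** Put $G(x,\phi)=\sum_j4^jG_0(2^{-j}x,2^{-j}\phi)$. The sum is locally finite for $x\ne0$. At $x=0$, the bound $|G|\le\hat\chi\le C|x|^2$ gives invariant differentiability with zero derivatives.

The terms of $\nabla G$ have a common Lipschitz constant, and those of $G$ and $DG$ have Lipschitz constants $O(2^j)$. At each $\phi$ only boundedly many terms are nonzero, and they have $2^j\le C|\phi(0)|$. The Lipschitz claims follow.

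Let $S_{j,s}$ be the value $S(s,0)$ for the path $2^{-j}\phi$. Then (6) holds with $C_0=H'(0)$ and
$$F_j=\int\omega H(S_{j,s})\,ds,\qquad\mu=\sum_j\chi_j\int\omega H'(S_{j,s})\,ds,\qquad DG=-\frac2{\delta^2}\sum_j\chi_j\int H(S_{j,s})\,ds,$$
all integrals being over $[-\delta,0]$.

**Step 5: proof of (a).** Since $S_{j,s}\to0$ as $s\to0$, and $H'\ge0$ on $[-1,1]$, we have $\mu>0$.

Let $m_j\delta$ be the measure of $E_j=\{s:|S_{j,s}|\le2/3\}$, and put $\bar m=\sum_j\chi_jm_j/\hat\chi$. Note that $\int_{E_j}\omega\ge m_j^2$. If $\bar m\ge1/4$, Jensen's inequality gives $\mu\ge H'(2/3)\hat\chi/16$.

Suppose that $\bar m<1/4$. Any two of the values $S_{j,s}$ differ by at most $1$, by Lemma 1(3) applied from the later of their two starting times $\sigma$. Hence all the values of modulus greater than $2/3$ have the same sign. It follows that
$$|DG|\ge\frac2\delta H(2/3)(1-2\bar m)\hat\chi\ge\frac{H(2/3)\hat\chi}{\delta}.$$

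**Step 6: proof of (b).** Put $\Lambda=\lambda^2\arcsin(1/\lambda)\ge\lambda$ and $s_0=1/(\Lambda\Omega)\le\delta/\lambda$. For $-s_0\le s\le0$ we have $|\phi(s)-x|\le\Omega|s||x|$ and $\Omega|s|\le1/\lambda$. Lemma 1(2) and the convexity of $\arcsin$ give
$$|S_{j,s}|\le\lambda\arcsin(\Omega|s|)\le\Lambda\Omega|s|\le 1.$$
On this interval $\omega\ge2(1-1/\lambda)/\delta$. Thus
$$\mu\ge\hat\chi\,\frac{2(1-1/\lambda)}\delta\int_0^{s_0}H'(\Lambda\Omega s)\,ds=\frac{2(1-1/\lambda)\hat\chi}{\delta\Lambda\Omega}.\qquad∎$$

### B. A functional in three variables

Write $\xi=(y,w)\in R^2\times R$. The next lemma constructs a functional which grows like $|\xi|^2$, and yet strictly decreases in $w$ at every state with $\xi\ne0$ where its $y$-gradient vanishes.

**Lemma 3.** There are $c,C>0$ such that, for each $\delta\in(0,\Delta]$, there is $U\in\mathcal V$ on $R^3\times\mathcal Q$ with the following properties. It equals $|\xi|^2$ for $w\le0$. For $\phi\in\mathcal C$ and $\xi=\phi(0)$, it satisfies $c|\xi|^2\le U\le C|\xi|^2$ and $|\nabla U|\le C|\xi|$. If $\xi\ne0$, at least one of the following holds:

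- (A) $|\nabla_yU|\ge c|\xi|$;
- (B) $\nabla_yU\ne0$ and $|DU|\ge c|\xi|^2/\delta$;
- (C) $DU=0$, $\ \partial_wU\le-c|\xi|$ and $|w|\ge c|\xi|$.

*Proof.* **Step 1: a path of functions on the plane.** Choose a smooth isotopy $\Phi_\tau$, $0\le\tau\le1$, of the plane. It is to be the identity for $\tau=0$ and for $|y|\ge6$, and to satisfy $|\Phi_1(y)|\ge1$ for $|y|\le4$. For instance, shrink the disc of radius $4$ and then move it off the unit disc. Define
$$\begin{aligned}
P_0&=|y|^2+40,&P_1&=|y|^2+176-136\,\zeta_1(2y),&P_2&=P_1\circ\Phi_1,\\
P_5&=|y|^2+1+159\,\zeta_1,&P_6&=|y|^2+160,\\
P_3&=\zeta_3P_6+(1-\zeta_3)P_2,&P_4&=\zeta_3P_5+(1-\zeta_3)P_2.
\end{aligned}$$
We have $P_1\circ\Phi_\tau\ge1+|y|^2$, because $P_1\ge40$ and $\Phi_\tau$ is the identity for $|y|\ge6$. On $|y|\le4$ we have $P_5\le P_6\le176\le P_2$. Consequently
$$P_2\ge P_3\ge P_4\ge P_5\ge1+|y|^2.$$

Let $w_i=1+i/6$. On the $i$-th interval $[w_{i-1},w_i]$, $i=1,\dots,6$, let $\tau(w)$ go smoothly and monotonically from $0$ to $1$, constant near both ends. Put $P(y,w)=P_1(\Phi_{\tau}(y))$ for $i=2$, and $P=(1-\tau)P_{i-1}+\tau P_i$ otherwise. Then $P$ is smooth on $R^2\times[1,2]$ and $P\ge1+|y|^2$. For $|y|\ge6$, the difference $P-|y|^2$ depends only on $w$.

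Call a point *critical* if $\nabla_yP=0$ there, and let
$$O=\{1/2<|y|<3,\ w_3<w<2\}.$$
For $|y|\le3$ and $w\ge w_3$, the function $P(\cdot,w)$ is a convex combination of $P_5$ and $P_6$. It equals $P_6$ for $w$ near $w_3$ or near $2$. Thus $P$ is radial in $y$ on $O$. The critical points in $\overline O$ have $1<|y|<2$, and they form a compact set $\Gamma\subset O$.

At every critical point outside $\Gamma$ we have $\partial_wP\le0$:

- on intervals 1 and 6, such a point has $y=0$, where $\partial_wP=0$;
- on interval 2, it has $\nabla P_1(\Phi_\tau(y))=0$, so $\partial_wP=0$;
- on intervals 3, 4 and 5, $\partial_wP\le0$ everywhere.

**Step 2: a function on $R^3$.** Put $W=|\xi|^2$ for $w\le0$, and
$$W(y,w)=4^jP(2^{-j}y,2^{-j}w)-w^2/8\qquad\text{for }2^j\le w\le2^{j+1},\ j\in\mathbb Z.$$
The pieces fit smoothly because $P_6(y)=4P_0(y/2)$. For $w>0$, the function $W-|y|^2$ is $O(w^2)$, its gradient is $O(w)$, and its second derivatives are bounded. Hence $W$ is $C^1$ with globally Lipschitz gradient. Also $|\xi|^2/8\le W\le C|\xi|^2$.

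**Step 3: removing the circles of critical points.** Choose a smooth $\chi\ge0$, radial in $y$, compactly supported in $O$, and equal to $1$ on an open neighborhood $O'$ of $\Gamma$. The supports of the $\chi_j$ are disjoint and lie in $\{w>0\}$. Take $G$ from Lemma 2 with $N=3$ and $\lambda=1$, and put
$$U=W+\varepsilon G.$$
The bounds $|G|\le C|\xi|^2$ and $|\nabla G|\le C|\xi|$ do not depend on $\delta$. So the required bounds on $U$ and $\nabla U$ hold for small $\varepsilon>0$ independent of $\delta$.

For $w\le0$, (A) holds if $|y|\ge|w|$, and (C) holds otherwise. For $w>0$, scaling reduces the problem to $1\le w\le2$. There (A) holds for $|y|\ge6$. In the remaining compact cylinder there are three cases.

- On $O'$ we have $\nabla_yU\,Jy=\varepsilon\mu$, since $W$ and $\chi$ are radial. Lemma 2(a) gives (A) or (B).
- The compact set $\operatorname{supp}\chi\setminus O'$ contains no critical point. So (A) holds there if $\varepsilon$ is small, again independently of $\delta$.
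- Outside $\operatorname{supp}\chi$ we have $\nabla U=\nabla W$ and $DU=0$. The closure of this region misses $\Gamma$, so $\partial_wW\le-1/4$ at each critical point of that closure. By compactness, (A) or (C) holds. ∎

### C. Proof of Theorem 1

*Part 3.* After a linear change of coordinates, $x=(\xi,z)\in R^3\times R^{n-3}$ and the range of $B$ contains $R^3\times\{0\}$. Then $|b|\ge c|\nabla_\xi V|$ for any $V$. Let $V=U+Z$, where $U$ acts on the first three components and
$$Z(w,z)=|z|^2\Big(2-\frac w{\sqrt{w^2+|z|^2}}\Big),\qquad\partial_wZ=-\frac{|z|^4}{(w^2+|z|^2)^{3/2}}\le0.$$
The function $Z$, with $Z(0,0)=0$, is positively homogeneous of degree two and smooth away from $(w,z)=0$. Its gradient is therefore Lipschitz. Thus $V\in\mathcal V$, $c|x|^2\le V\le C|x|^2$ and $|\nabla V|\le C|x|$, with constants independent of $\delta$.

Let $x=\phi(0)\neq0$. If $|\xi|/|x|$ is below a sufficiently small constant, then $\partial_wV\le C|\xi|-c|z|\le-c|x|$. Otherwise $|\xi|$ is comparable to $|x|$, and we apply Lemma 3, using $\partial_wZ\le0$ in case (C). In all cases,
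$$|b|\ge c|x|,\qquad\text{or}\qquad b\ne0\ \text{ and }\ |DV|\ge c|x|^2/\delta.$$
At $x=0$ we have $a=b=0$. This proves (i) and (ii) for every $f$. If $|f(\phi)|\le L|x|$, the second alternative gives $|a|\ge(c/\delta-CL)|x|^2$. For small $\delta$, (iii) follows.

*Part 2.* Let $U^*$ be obtained from $U$ by the reflection $w\mapsto-w$ of both the point and the history. Put $V=U+U^*-|\xi|^2$. Then $V=U$ for $w\ge0$, and $V=U^*$ for $w\le0$. Since (2) is invariant under the reflection, it suffices to consider $w\ge0$. There
$$b=\nabla_yU,\qquad a=w\,\partial_wU+DU.$$
Case (A) gives $|b|\ge c|\xi|$. Case (B) gives $b\ne0$ and, for small $\delta$, $|a|\ge|\xi|^2$. Case (C) gives $a\le-c^2|\xi|^2$. At $\xi=0$ we have $a=b=0$. Hence (i)–(iii) hold.

*Part 1.* If $(A,B)$ is stabilizable, a quadratic Liapunov function of a stable linear closed loop satisfies (i)–(iii).

Conversely, assume Hypothesis 1. We may take $B$ to be a single column. Choose $R_0>0$ such that $b$ has a Lipschitz constant $L_b>0$ on $\{\|\psi\|\le2R_0\}$. Let $\phi_0$ be so small that $\|\phi_0\|\le R_0$ and $V(\phi_0)\le\alpha_1(R_0)$. Let $\mathcal R$ be the set of states reachable from $\phi_0$ by piecewise continuous inputs along which $V$ is nonincreasing. These states have norm at most $R_0$.

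We claim that $V_*:=\inf_{\mathcal R}V$ is zero. If not, (i) and (iii) give $c_1>0$ with $\max\{|a|,|b|\}\ge c_1$ on $\mathcal R$.

Fix $r>0$ with $2r|B|\le\min\{R_0,c_1/(2L_b)\}$. Suppose that $\psi\in\mathcal R$ and $|b(\psi)|\ge c_1$. Starting from $\psi$, apply $u=-M\operatorname{sgn}b(\psi)$ for a time $r/M$. For large $M$, the uniform continuity of $\psi$ gives $\|x_t-\psi\|\le2r|B|$ throughout. So $b$ keeps its sign and $|b|\ge c_1/2$. For large $M$ this gives $\dot V\le-Mc_1/4$, and $V$ drops by at least $rc_1/4$. Therefore
$$\psi\in\mathcal R,\quad V(\psi)<V_*+rc_1/4\quad\Longrightarrow\quad|b(\psi)|<c_1,\quad|a(\psi)|\ge c_1.\tag{7}$$

Fix a state $\psi$ as in (7). If $a(\psi)\le-c_1$, apply $u=0$. By (7) and continuity, $\dot V=a\le-c_1$ forever, which is impossible.

If $a(\psi)\ge c_1$, apply $u=-2a/b$. By (ii), this feedback is locally Lipschitz on the open set $\{a>0\}$. Along the maximal solution in that set, $\dot V=-a$, and (7) gives $a\ge c_1$. Its interval of existence $[0,T)$ is therefore finite. Since $b\neq0$, the scalar $u$ has constant sign. Moreover
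$$B\int_0^tu=x(t)-x(0)-\int_0^tAx$$
is bounded. Thus $u$ is integrable, and $x_t$ converges in $\mathcal C$ as $t\to T$. The limit has $a\ge c_1$, so the solution can be continued. This contradiction proves the claim.

If $(A,B)$ were not stabilizable, there would be a complex row vector $\nu\neq0$ with $\nu B=0$, $\nu A=\sigma\nu$ and $\operatorname{Re}\sigma\ge0$. Then $|\nu x(t)|$ is nondecreasing for every input. Choosing $\nu\phi_0(0)\ne0$ would give $V_*>0$. ∎

### D. Proof of Theorem 2

*Part 1.* Where $b=0$ we have $a+\eta|a|-1/q<0$, by (ii). The first term of (3) thus vanishes near each such state, so (3) is locally Lipschitz. On the maximal interval $[0,T)$ of a closed-loop solution, almost everywhere,
$$\dot V\le-\eta\sqrt{a^2+|b|^4}+\frac1q-q|b|^2+bd\le-\eta\,\alpha_3\big(\alpha_2^{-1}(V)\big)+\frac{1+|d|^2}q.$$
The standard comparison argument [15] and (i) give (4) on $[0,T)$.

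Suppose that $T<\infty$. Then $x$ is bounded, and so are $f,g,a,b$ along the solution. The function $v(t)=\operatorname{ess\,sup}_{[0,t]}|\dot x|$ is finite for each $t<T$. For $t\ge T/2$,
$$\ell(x_t)\le\max\Big\{v(t),\ \frac4T\sup_{[-\Delta,T)}|x|\Big\}.$$
The maximum in (3) is at most $(1+\eta)\max\{a,0\}+\eta|b|^2$. Hence (iv)$_\kappa$ gives, almost everywhere on $[T/2,T)$,
$$|\dot x(t)|\le C+(1+\eta)\kappa\,v(t).$$
Since $(1+\eta)\kappa<1$, the function $v$ is bounded. Then $x_t$ converges in $\mathcal C$ as $t\to T$, and the solution can be continued. So $T=\infty$.

*Part 2.* Take $N=2$. Using a dyadic partition of unity, choose a radial $\chi$ with $\hat\chi=|x|^2$. Put $V=|x|^2+G/2$, so that $|x|^2/2\le V\le3|x|^2/2$. For (5), formula (6) gives
$$b=\lambda\mu/2,\qquad|a-DG/2|\le C|x|^2,$$
with $C$ independent of $\lambda$ and $\delta$.

At $x=0$ we have $a=b=0$. For $x\ne0$, Lemma 2(a) gives $b>0$. It also gives either $b\ge c_0|x|^2/2$ or $|a|\ge(c_0/(2\delta)-C)|x|^2$. For small $\delta$ this proves (i)–(iii), with $\alpha_3(s)=c\min\{s^2,s^4\}$.

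For $x\ne0$ and $\ell(\phi)<\infty$, the bound $a\le(C+1/\delta)|x|^2$ and Lemma 2(b) yield
$$\frac{|g|\,a}{b}\le\frac{1+C\delta}{c_\lambda}\Big(\ell(\phi)+\frac{|x|}\delta\Big).$$
Since $c_\lambda\to1$ as $\lambda\to\infty$, the leading factor is at most $\kappa$ for large $\lambda$ and small $\delta$. Thus (iv)$_\kappa$ holds with $p(s)=\kappa s/\delta$. ∎

This narrows one statement in Remark 2. For system (5), where $g$ vanishes at the origin, the function $\alpha_3$ obtained is quartic near zero rather than quadratic. No theorem depends on this.

### E. Proof of Theorem 3

Take $\chi$ as in the last proof, with $\lambda=1$ and $\delta=\Delta$. By (6), for small $\varepsilon\in(0,1/2]$ the functional $E=|x|^2+\varepsilon G$ satisfies
$$|x|^2/2\le E\le3|x|^2/2,\qquad\nabla E\,x+DE\ge|x|^2.$$
Let $\sigma$ be smooth, equal to $-1$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. With $x=\phi(0)$, put
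$$f(\phi)=\sigma(|x|)\,x,\qquad g(\phi)=J\,\nabla E(\phi)^T-\zeta_1(x)\,x.$$
Both maps are globally Lipschitz. For $V=|x|^2$,
$$a=2\sigma(|x|)|x|^2,\qquad b=-2\varepsilon\mu-2\zeta_1(x)|x|^2.$$
So $b<0$ for $x\neq0$. We have $|a|=2|x|^2$ unless $1/2<|x|<1$, and in that range $|b|\ge|x|$. This gives (i)–(iii).

Sontag's map is locally Lipschitz where $x\ne0$, since $b\neq0$ there. For $|x|<1/2$, the pair $(a,b)$ lies in a convex cone $\{|b|\le-Ca\}$. On bounded parts of this cone, $k=-b^3/(\sqrt{a^2+b^4}-a)$ has bounded partial derivatives and tends to zero at the vertex. Hence $k$ is locally Lipschitz everywhere.

Finally, $\nabla E\,g=0$ when $|x|\ge2$. In that region $\dot E\ge|x|^2\ge2E/3$ for every input. If $|x(0)|\ge4$, then $E(x_0)\ge8$, and $E\ge8$ forces $|x|>2$. Therefore $E(x_t)\ge8e^{2t/3}$ for all $t\ge0$. ∎

## V. Conclusions

Once a Liapunov functional has memory, however short, the pointwise conditions of Artstein and Sontag no longer certify stabilizability. For linear delay-free systems they suffice with one input, can fail with two, and are always satisfied with three or more independent inputs. The bound on $a/|b|$ in [11] therefore does more than regularize the feedback. It can be relaxed to linear growth in the speed of the history with any constant $\kappa<1$, and in general with no constant $\kappa>1$. We have not settled the case $\kappa=1$, nor whether every linear system with two independent inputs satisfies Hypothesis 1.
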